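\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\declaretheorem[name=Theorem,numberwithin=section]{theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{PFGM++ Seen from Infinity:\\ A Short Proof of the Bijection Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem underlying PFGM++: for every real $D>0$,
the electric field lines define a bijection between the data distribution and a
heavy-tailed prior. In the coordinates $(x/r,1/r)$ the field is smooth and
bounded, and $r=\infty$ is an ordinary initial time. One differentiation then
shows that the asymptotic slope of the field line through a perturbed sample has
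the same law at every noise level. The proof needs no continuity equation and no
uniqueness theorem for one. A change of clock extends it to the data hyperplane
$r=0$, where bijectivity had been asserted without a separate argument. We also
obtain the diffusion limit $D\to\infty$, for fields and trajectories and for
arbitrary data, from continuous dependence of an ODE on a parameter.
\end{abstract}

\section{Introduction}

Poisson flow generative models \citep{pfgm} treat data as electric charges and
generate samples along field lines. \citet{pfgmpp} extended them to a family,
PFGM++, indexed by an augmentation dimension $D>0$. Their main theorem says that
each member is a valid generative model: for a compactly supported $C^1$ density,
the field lines give a bijection between the data at $r=0$ and an explicit prior
at $r=r_{\max}\to\infty$. Their second theorem identifies the limit
$D\to\infty$ with diffusion models.

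The original proof checks by a coordinate calculation that a candidate family of
densities solves the continuity equation. The flow matching viewpoint shortens
this calculation. Either way, one must still show that the ODE has a flow, that
the continuity equation has no other solution, and that the flow reaches both
ends of $(0,\infty)$. This takes care, since the velocity is unbounded, blows up
as $r\to0$, and has infinite mean norm when $D\le1$.

We avoid the continuity equation by exchanging the roles of data and noise. A
perturbed sample $Y+rW$ moves with the heavy-tailed velocity $W$. Divided by $r$,
it becomes $W+sY$ with $s=1/r$. This starts exactly at the noise and moves with
the \emph{bounded} velocity $Y$. Existence of the flow is then immediate, and the
transport property is a one-line identity.

The paper contains \textbf{(1)} a proof of the bijection theorem for all real
$D>0$, including both endpoints, from the basic theorem on ODEs
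(Sec~\ref{sec:bij}); \textbf{(2)} a proof of the diffusion limit from the same
tool, with no assumption on the data (Sec~\ref{sec:diff}); \textbf{(3)} an account
of the steps in earlier arguments that become unnecessary (Sec~\ref{sec:compare}).

\section{Background and Related Works}
\label{sec:background}

\paragraph{PFGM++}
Let $p$ be the data distribution on $\R^N$ and $r>0$ the norm of the augmented
variables. Up to a constant, the electric field of \citet{pfgmpp} is
\[
 (\mathbf E_x,E_r)=\int\frac{(x-y,\;r)}{(|x-y|^2+r^2)^{(N+D)/2}}\,p(\dd y),
\]
and its field lines solve
\begin{equation}\label{eq:ode}
 \frac{\dd x}{\dd r}=v(x,r):=\frac{\mathbf E_x}{E_r}.
\end{equation}

\paragraph{Flow Matching}
A random path and the ODE driven by its conditional mean velocity have the same
marginals, under suitable hypotheses \citep{liu,lipman,albergo}. \citet{pandey}
use this principle with Student-$t$ noise, and \citet{shlenskii} establish a
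general correspondence between field models such as PFGM and flow matching. This
is the shortest earlier route to the transport property that we know. In
Theorem~3.3 of \citet{liu} and Theorem~1 of \citet{mena}, unique solvability of
the ODE is a hypothesis. \citet{mena} verify it for classes of distributions with
a common convex support, which excludes the present setting. Our two expressions
for the velocity, one differentiated through the noise density and one through
the data density, correspond to those in their Lemma~1.

\paragraph{Data Prediction and Characteristics}
Two further ideas are borrowed. Dividing the state by the noise level gives the
data-prediction form of the diffusion ODE \citep{lu}, which is known to be
regular at the pure-noise end \citep{zhang}. Testing against functions that are
constant along trajectories is the classical duality method for transport
equations \citep[Section~8.1]{ags}. It is applied to flow matching, with a
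mollified field and a first-moment assumption, in Appendix~A.3 of \citet{cfm}.
Our contribution is to combine these ideas so that no approximation is needed,
and to treat $r=0$ for all $D$ at once.

\paragraph{The Basic ODE Theorem}
We use the following standard facts \citep[Chapters II, III and V]{hartman}.
Suppose $g(x,t)$ and $\nabla_xg$ are continuous on an open subset of
$\R^N\times\R$. Then a unique maximal solution of $\dot x=g(x,t)$ passes through
each point. As a function of time and of the initial pair $(x_0,t_0)$, it has an
open domain and is continuous, and it is smooth if $g$ is smooth. In particular,
the flow between two times is a homeomorphism between open sets, inverted by the
reverse flow. Openness and continuity hold jointly in a parameter if $g$ and
$\nabla_xg$ are jointly continuous in it. Finally, if $g$ is defined on
$\R^N\times I$ for an open interval $I$ and grows at most linearly in $x$,
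locally uniformly in $t$, then all solutions exist throughout $I$.

\section{PFGM++: Labeling Field Lines by Their Slopes}
\label{sec:bij}

We first write the field in terms of two random variables (Sec~\ref{sec:kernel})
and then state the bijection (Sec~\ref{sec:statement}).

\subsection{The field as an average over data}
\label{sec:kernel}

For real $D>0$, define the probability densities
\[
 k(w)=\frac{c}{(1+|w|^2)^{(N+D)/2}},\qquad
 k_r(x)=r^{-N}k(x/r)=\frac{c\,r^D}{(|x|^2+r^2)^{(N+D)/2}},
\]
where $c$ is a normalizing constant. The PFGM++ prior is $k_{r_{\max}}$. Let
$Y\sim p$ and $W\sim k$ be independent, and let $p_r$ be the density of $Y+rW$.
By the definitions,
\begin{equation}\label{eq:v}
 p_r(x)=\E\,k_r(x-Y),\qquad
 v(x,r)=\frac{1}{p_r(x)}\,\E\Big[\frac{x-Y}{r}\,k_r(x-Y)\Big].
\end{equation}

\subsection{Bijection between data and prior}
\label{sec:statement}

Both $p_r$ and $k_r$ tend to zero pointwise as $r\to\infty$. The limiting prior
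in \citet{pfgmpp} must therefore be understood either through the ratio
$p_r/k_r$ or through the rescaled variable $x/r$. The statement below has their
hypotheses and covers both readings.

\begin{restatable}{theorem}{thmbij}\label{thm:bij}
Let $D>0$ be real, let $p\in C^1(\R^N)$ be a probability density supported in
$\{|y|\le R\}$, and put $\Omega=\{p>0\}$. Through each $(x,r)$ with $r>0$ passes
a unique solution $x(\cdot)$ of Eq.~\eqref{eq:ode} on $(0,\infty)$, and its
\emph{slope} $\ell_r(x)=\lim_{\rho\to\infty}x(\rho)/\rho$ exists. Moreover:
\begin{enumerate}
\item[(i)] For every $r>0$, the map $\ell_r$ is a diffeomorphism of $\R^N$
carrying $p_r$ to $k$.
\item[(ii)] For all $x$ and all $r>0$, we have
$|\log(p_r(x)/k_r(x))|\le (N+D)R/(2r)$.
\item[(iii)] Each $y\in\Omega$ is the limit as $r\downarrow0$ of exactly one
solution. Its slope $\ell_0(y)$ defines a homeomorphism from $\Omega$ onto an
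open set of full Lebesgue measure, carrying $p$ to $k$.
\end{enumerate}
Thus the flow $T=\ell_{r_{\max}}^{-1}\circ\ell_0$ from $r=0$ to $r=r_{\max}$ is a
bijection from $\Omega$ onto an open set of full measure. It carries $p$ to
$p_{r_{\max}}$, and $p_{r_{\max}}/k_{r_{\max}}\to1$ uniformly as
$r_{\max}\to\infty$.
\end{restatable}

\begin{proof}[Proof sketch]
With $u=x/r$ and $s=1/r$, the ODE reads $\dd u/\dd s=\E[Y\mid W+sY=u]$. This
field is smooth and bounded, and the slope is the position at $s=0$. A function
of the slope is constant along the ODE, so its mean is constant along $W+sY$. At
the other end, the clock $t=r^a$ with small $a>0$ makes every point of
$\Omega\times\{0\}$ a regular point of the ODE.
\end{proof}

Appendix~\ref{app:bij} has the complete proof. The null set in (iii) cannot be
dropped: if $p$ is even and vanishes near the origin, then $x\equiv0$ is a field
line that never meets the data. The theorem also controls the error from a finite
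$r_{\max}$. A sampler started from the prior $k_{r_{\max}}$ returns the density
$p(y)\,(k_{r_{\max}}/p_{r_{\max}})(T(y))$, which is within a factor
$e^{(N+D)R/(2r_{\max})}$ of $p(y)$ throughout $\Omega$.

\section{Diffusion Models as the Parameter Value \texorpdfstring{$1/D=0$}{1/D=0}}
\label{sec:diff}

Let $q_\sigma$ be the density of $p*\mathcal N(0,\sigma^2I)$. The diffusion ODE
of \citet{karras} is $\dd x/\dd t=-\dot\sigma\sigma\nabla\log q_\sigma(x)$. For
any schedule $\sigma(t)$, its solutions are obtained by substituting $\sigma(t)$
into the solutions of
\begin{equation}\label{eq:diff}
 \frac{\dd x}{\dd\sigma}=-\sigma\nabla\log q_\sigma(x).
\end{equation}
Under the alignment $r=\sigma\sqrt D$ of \citet{pfgmpp}, Eq.~\eqref{eq:ode}
becomes
\begin{equation}\label{eq:aligned}
 \frac{\dd x}{\dd\sigma}=\sqrt D\,v(x,\sigma\sqrt D).
\end{equation}

\begin{restatable}{theorem}{thmdiff}\label{thm:diff}
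Let $p$ be any probability distribution on $\R^N$. As $D\to\infty$,
\[
 \sqrt D\,v(x,\sigma\sqrt D)\longrightarrow-\sigma\nabla\log q_\sigma(x)
\]
locally uniformly on $\R^N\times(0,\infty)$. For any initial pair
$(x_0,\sigma_0)$ with $\sigma_0>0$, the solution of Eq.~\eqref{eq:diff} exists on
$(0,\infty)$. On each compact subinterval, the solution of
Eq.~\eqref{eq:aligned} through the same pair exists for large $D$ and converges
uniformly to it.
\end{restatable}

\begin{proof}[Proof sketch]
As \citet{pfgmpp} observed, the aligned kernel tends to a Gaussian. Bernoulli's
inequality bounds the kernels uniformly, so the field and its $x$-derivative are
continuous in $\varepsilon=1/D$ up to $\varepsilon=0$. The solutions then depend
continuously on $\varepsilon$.
\end{proof}

The details are in Appendix~\ref{app:diff}. The limit displayed in the arXiv
version of \citet{pfgmpp} has $+\sigma\nabla\log q_\sigma$. This is a sign slip:
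the field points away from the data and the score points toward it. The minus
sign agrees with the diffusion ODE in their statement.

\section{Comparing the Arguments}
\label{sec:compare}

Steps 1 and 2 of Appendix~\ref{app:bij}, with the observation that $Y+rW\to Y$
as $r\to0$, give everything that the original proof sets out to check: the
intermediate marginals and the two boundary laws. They also construct the flow.
They compute no divergence or Jacobian, and they use nothing about $p$ except its
bounded support.

The original argument and the flow matching argument both arrive at a continuity
equation, from which a further theorem must recover the flow. A standard choice,
Proposition~8.1.8 of \citet{ags}, assumes that $\int|v|\,p_r\,\dd x$ and the
local bounds on $v$ are integrable in $r$. But Eq.~\eqref{eq:v} gives
$|v(x,r)|\ge(|x|-R)/r$. Hence the first assumption fails for $D\le1$, including
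the original PFGM, and the second fails at $r=0$ for every $D$. That route thus
needs a localization or a stronger theorem. In the inverted coordinates, test
functions stay compactly supported and all integrands are bounded, so neither is
needed.

Step 3 has no counterpart in the original proof, but some such step is necessary
for a bijection. For a single point charge, the continuity equation and both
boundary laws hold, yet all field lines meet at $r=0$. Step 3 is the only place
where we use $p\in C^1$.

\section{Conclusion and Future Directions}

The PFGM++ bijection sends a data point to the slope of its field line at
infinity. After a change of variables at each end, it follows from the basic ODE
theorem and one conditional expectation. The diffusion limit follows from the
same theorem with $1/D$ as a parameter. It would be useful to know how far the
$C^1$ assumption can be weakened before injectivity at $r=0$ is lost, and whether
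the bounded field gives good error estimates for learned models with small $D$.

\begin{thebibliography}{99}
\bibitem[Albergo and Vanden-Eijnden(2023)]{albergo}
M.~S. Albergo and E.~Vanden-Eijnden. Building normalizing flows with stochastic
interpolants. \emph{ICLR}, 2023.

\bibitem[Ambrosio et~al.(2008)]{ags}
L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and
in the Space of Probability Measures}. Second edition, Birkh\"auser, 2008.

\bibitem[arXiv:2612.42058(2027)]{cfm}
Conditional flow matching: Statistical guarantees and stability of generation.
Preprint, arXiv:2612.42058, 2027.

\bibitem[Hartman(2002)]{hartman}
P.~Hartman. \emph{Ordinary Differential Equations}. Second edition, SIAM, 2002.

\bibitem[Jiang and Zhang(2009)]{jiang}
W.~Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation
of normal means. \emph{Annals of Statistics}, 37:1647--1684, 2009.

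\bibitem[Karras et~al.(2022)]{karras}
T.~Karras, M.~Aittala, T.~Aila, and S.~Laine. Elucidating the design space of
diffusion-based generative models. \emph{NeurIPS}, 2022.

\bibitem[Lipman et~al.(2023)]{lipman}
Y.~Lipman, R.~T.~Q. Chen, H.~Ben-Hamu, M.~Nickel, and M.~Le. Flow matching for
generative modeling. \emph{ICLR}, 2023.

\bibitem[Liu et~al.(2023)]{liu}
X.~Liu, C.~Gong, and Q.~Liu. Flow straight and fast: Learning to generate and
transfer data with rectified flow. \emph{ICLR}, 2023. arXiv:2209.03003.

\bibitem[Lu et~al.(2022)]{lu}
C.~Lu, Y.~Zhou, F.~Bao, J.~Chen, C.~Li, and J.~Zhu. DPM-Solver++: Fast solver for
guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022.

\bibitem[Mena et~al.(2025)]{mena}
G.~Mena, A.~K. Kuchibhotla, and L.~Wasserman. Statistical properties of rectified
flow. arXiv:2511.03193, 2025.

\bibitem[Pandey et~al.(2024)]{pandey}
K.~Pandey, J.~Pathak, Y.~Xu, S.~Mandt, M.~Pritchard, A.~Vahdat, and M.~Mardani.
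Heavy-tailed diffusion models. arXiv:2410.14171, 2024.

\bibitem[Shlenskii et~al.(2026)]{shlenskii}
D.~Shlenskii, A.~Varlamov, N.~Buzun, and A.~Korotin. Unlocking the duality
between flow and field matching. arXiv:2602.02261, 2026.

\bibitem[Xu et~al.(2022)]{pfgm}
Y.~Xu, Z.~Liu, M.~Tegmark, and T.~Jaakkola. Poisson flow generative models.
\emph{NeurIPS}, 2022.

\bibitem[Xu et~al.(2023)]{pfgmpp}
Y.~Xu, Z.~Liu, Y.~Tian, S.~Tong, M.~Tegmark, and T.~Jaakkola. PFGM++: Unlocking
the potential of physics-inspired generative models. \emph{ICML}, PMLR
202:38566--38591, 2023. arXiv:2302.04265.

\bibitem[Zhang et~al.(2024)]{zhang}
P.~Zhang, H.~Yin, C.~Li, and X.~Xie. Tackling the singularities at the endpoints
of time intervals in diffusion models. arXiv:2403.08381, 2024.
\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:bij}}
\label{app:bij}

\thmbij*

\begin{proof}
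\textbf{Step 1: inversion.}
Put $u=x/r$ and $s=1/r$. Then $\dd u/\dd s=x-r\,\dd x/\dd r$, so by
Eq.~\eqref{eq:v} the ODE is equivalent to
\[
 \frac{\dd u}{\dd s}=m(u,s):=\frac{\E[Y\,k(u-sY)]}{\E\,k(u-sY)}
 =\E[Y\mid W+sY=u].
\]
Since $k$ is smooth and positive and $|Y|\le R$, the field $m$ is smooth on all
of $\R^N\times\R$ and $|m|\le R$. Its solutions are therefore unique and exist
for all $s\in\R$. Let $h(u,s)$ be the position at time $0$ of the solution
through $(u,s)$. Then $h$ is smooth, each $h(\cdot,s)$ is a diffeomorphism of
$\R^N$, and $|h(u,s)-u|\le R|s|$. The slope exists and equals
$\ell_r(x)=h(x/r,1/r)$.

\medskip\noindent
\textbf{Step 2: transport and prior.}
Let $f\in C_c^\infty(\R^N)$ and $F=f\circ h$. As $F$ is constant along solutions,
$\partial_sF=-\nabla_uF\cdot m$. For $s$ in a bounded interval, $F$ vanishes
outside a fixed ball, so its derivatives are bounded and
\[
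 \frac{\dd}{\dd s}\,\E\,F(W+sY,s)
 =\E\big[\nabla_uF(W+sY,s)\cdot\big(Y-m(W+sY,s)\big)\big]=0,
\]
by conditioning on $W+sY$. Comparing $s=1/r$ with $s=0$ gives
\begin{equation}\label{eq:law}
 \ell_r(Y+rW)\sim k\qquad\text{for every }r>0,
\end{equation}
which proves (i). Part (ii) holds because $p_r(x)/k_r(x)=\E[k(u-sY)/k(u)]$,
$|sY|\le R/r$, and $|\nabla\log k(w)|=(N+D)|w|/(1+|w|^2)\le(N+D)/2$.

\medskip\noindent
\textbf{Step 3: the data hyperplane.}
Substituting $y=x-rw$ in the integrals of Eq.~\eqref{eq:v} gives
\[
 v=j_r/p_r,\qquad j_r(x)=\E[W\,p(x-rW)],\qquad p_r(x)=\E\,p(x-rW).
\]
Fix $a$ with $0<2a<\min(1,D)$, so that $\E|W|^{2a}<\infty$. For $x\in\Omega$,
only $|W|\le2R/r$ contributes to $j_r$ and $\nabla j_r$, and on that event
$|W|\le|W|^{2a}(2R/r)^{1-2a}$. Since $p$ and $\nabla p$ are bounded,
$|j_r|+|\nabla j_r|=O(r^{2a-1})$ and $\nabla p_r=O(1)$ on $\Omega$. For compact
$K\subset\Omega$, the function $(x,r)\mapsto\E\,p(x-rW)$ is continuous and
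positive on $K\times[0,1]$, hence bounded away from zero. Therefore
$|v|+|\nabla_xv|=O(r^{2a-1})$ as $r\downarrow0$, uniformly on $K$.

In the clock $t=r^a$, the ODE becomes
\[
 \frac{\dd x}{\dd t}=g(x,t):=a^{-1}r^{1-a}\,v(x,r),
 \qquad\text{with}\quad |g|+|\nabla_xg|=O(t)\ \text{ on }K.
\]
Set $g=0$ for $t\le0$. Then $g$ and $\nabla_xg$ are continuous on the open set
$\{t>0\}\cup(\Omega\times\R)$, so a unique solution passes through $(y,0)$ for
each $y\in\Omega$. By Step 1 it continues to all $t>0$. Any solution on $t>0$
that tends to $y$ is this one, since it remains a solution when extended by the
constant $y$.

Let $\Phi(x,t)$ be the position at time $1$ of the solution through $(x,t)$. By
the basic ODE theorem, $\Phi$ is continuous and $\Phi(\cdot,0)$ is a
homeomorphism of $\Omega$ onto an open set. Now $\ell_r(x)=\ell_1(\Phi(x,r^a))$,
also for $r=0$ and $x\in\Omega$. Hence $\ell_0$ is a homeomorphism onto an open
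set. Moreover $\ell_r(Y+rW)\to\ell_0(Y)$ almost surely as $r\downarrow0$,
because $Y\in\Omega$ almost surely. By Eq.~\eqref{eq:law}, $\ell_0(Y)\sim k$. As
$k>0$ everywhere, $\ell_0(\Omega)$ has full Lebesgue measure. This proves (iii).

The slope is constant along each solution, so the flow from $0$ to $r_{\max}$ is
$\ell_{r_{\max}}^{-1}\circ\ell_0$. The last assertions follow from (i)--(iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diff}}
\label{app:diff}

\thmdiff*

\begin{proof}
For $0\le\varepsilon\le1/2$, put $Z=(x-Y)/\sigma$ and
\[
 \kappa_\varepsilon(z)=\exp\Big(-\frac{1+N\varepsilon}{2}
   \int_0^{|z|^2}\frac{\dd\tau}{1+\varepsilon\tau}\Big),\qquad
 b_\varepsilon(x,\sigma)
   =\frac{\E[Z\,\kappa_\varepsilon(Z)]}{\E\,\kappa_\varepsilon(Z)}.
\]
Then $\kappa_{1/D}(z)=(1+|z|^2/D)^{-(N+D)/2}$ and $\kappa_0(z)=e^{-|z|^2/2}$.
Bernoulli's inequality and differentiation give
\[
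 \kappa_\varepsilon(z)\le(1+|z|^2/2)^{-1},\qquad
 |\nabla\kappa_\varepsilon(z)|\le(1+N)\,|z|\,\kappa_\varepsilon(z).
\]
So $\kappa_\varepsilon$, $z\kappa_\varepsilon$ and their first $z$-derivatives
are bounded and jointly continuous in $(z,\varepsilon)$. By bounded convergence,
$b_\varepsilon$ and $\nabla_xb_\varepsilon$ are jointly continuous on
$\R^N\times(0,\infty)\times[0,1/2]$. By Eq.~\eqref{eq:v} and differentiation of
the Gaussian kernel,
\[
 b_{1/D}(x,\sigma)=\sqrt D\,v(x,\sigma\sqrt D),\qquad
 b_0(x,\sigma)=-\sigma\nabla\log q_\sigma(x).
\]
This proves the locally uniform convergence of the fields.

For global existence we use a familiar bound on the Gaussian score
\citep[cf.][]{jiang}. Choose $M$ with $\mathbb P(|Y|\le M)\ge1/2$. Jensen's
inequality for $z\mapsto e^{|z|^2/2}$, under the law of $Z$ reweighted by
$\kappa_0$, gives
\[
 e^{|b_0(x,\sigma)|^2/2}\le\frac{1}{\E\,\kappa_0(Z)}
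 \le2\,e^{(|x|+M)^2/(2\sigma^2)}.
\]
Thus $b_0$ grows at most linearly in $x$, locally uniformly in $\sigma$, and the
solutions of Eq.~\eqref{eq:diff} exist on $(0,\infty)$. Finally, apply the basic
ODE theorem to $\dd x/\dd\sigma=b_{|\varepsilon|}(x,\sigma)$ with parameter
$\varepsilon\in(-1/2,1/2)$. The solution through $(x_0,\sigma_0)$ is continuous
in $(\sigma,\varepsilon)$ on an open set containing $(0,\infty)\times\{0\}$. On
any compact interval of $\sigma$, it therefore exists for small $\varepsilon$ and
converges uniformly as $\varepsilon\to0$.
\end{proof}

\end{document}
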